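\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\Jd}{J_{\rm dec}}

\title{The Price of Decoupling the Spatial Frequencies\\ in LQR Boundary Control of the Undamped Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krener proposed solving the Linear Quadratic Regulator for the boundary controlled wave equation one spatial frequency at a time. With a single actuator this is not exact. We find the size of the error for the undamped string under Dirichlet activation, and under Neumann activation with the constant mode unweighted. If the normalized weights have size at most $\delta$, the decoupled cost is correct up to a factor depending only on $\delta$. For weights on the velocities the best factor is $\delta/2+\sqrt{1+\delta^2/4}$.

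When finitely many frequencies are weighted, we find the sharp gain threshold above which the decoupled feedback can destabilize. For small $\delta$ its worst case cost is $(1+h^2/2)(1+O(\delta))$ times the optimum, where $h$ is the maximum modulus of a discrete Hilbert transform of the weights and can be arbitrarily large. Multiplying the modal return differences gives an explicit feedback with ratio $1+O(\delta^4)$. No constant depends on the number of frequencies.
\end{abstract}

\section{Introduction}

The Linear Quadratic Regulator (LQR) for infinite dimensional systems has an extensive existence theory \cite{CZ95}, \cite{LT00}, but closed form solutions are rare. Hastir, Jacob and Zwart \cite{HJZ24} obtain them for networks of waves when the criterion involves only boundary values. Est\'evez and Yakubovich \cite{EY12} estimate the decay rate of the optimal regulator for finite dimensional conservative systems.

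For a criterion distributed along a string, Krener \cite{Kr21} gave each spatial frequency a $2\times2$ weight and guessed that the Riccati kernel is diagonal in the frequencies. This yields a cost, a feedback and a list of closed loop eigenvalues, all of which we call \emph{decoupled}. The calculation would be exact if each frequency had its own actuator. With one actuator it fails as soon as two frequencies are weighted. In later work on a wing \cite{Kr25}, Krener keeps the coupling and uses a decoupled solution to start policy iteration.

Similar approximations are familiar for finite models in low authority control \cite{Au80}, \cite{Ga96}, but we know of no bound on their relative error that is uniform in the number of frequencies. General perturbation bounds for Riccati equations, such as those in \cite{NBS26}, depend on a closed loop stability margin, and here that margin may tend to zero.

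We ask which of the three decoupled objects can be trusted. The string is undamped, and $\delta<\infty$ is the size of the weights, defined in (\ref{delta}). In the last two answers the number of weighted frequencies is finite but arbitrary.

\begin{itemize}
\item \emph{The cost can be trusted.} It is correct up to a factor depending only on $\delta$ and tending to $1$ as $\delta\to0$. For weights on the velocities we find the best factor (Theorem \ref{T1}).
\item \emph{The feedback cannot.} It stabilizes if all normalized modal velocity gains are below $4.543\ldots$, and this number is sharp (Theorem \ref{T2}). For small $\delta$ its loss is governed by a discrete Hilbert transform and has no bound in terms of $\delta$ (Theorem \ref{T3}).
\item \emph{The eigenvalues are a good target.} The feedback that really assigns them is optimal up to a factor depending only on $\delta$, which is $1+O(\delta^4)$ as $\delta\to0$ (Theorem \ref{T4}).
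\end{itemize}

Several tools are borrowed. Cutting time into periods is the lifting technique, used for waves in \cite{HJZ24}. The multiplier $1-s$ below is the one in Toeplitz's proof of Hilbert's inequality. The Cauchy structure of Lyapunov equations with one damper was exploited by Veseli\'c \cite{Ve90}, and identity (\ref{II}) is a relative of Cotlar's identity and of the partial fraction argument in \cite{MV74}. Shifting modes one after another goes back to Solheim \cite{So72}. The proof of Theorem \ref{T4} combines Kalman's identity \cite{Ka64}, Willems' cost of reaching a state \cite{Wi71} and the easy half of Nehari's theorem \cite{Ne57}.

\section{Dirichlet Boundary Control of the Undamped Wave Equation via Decoupled LQR}

On $0\le x\le1$ we take
\[
w_{tt}=w_{xx},\qquad w(0,t)=\beta u(t),\qquad w(1,t)=0,
\]
with $\beta\ne0$. Let $\omega_n=n\pi$ and $z^n=\int_0^1(w,w_t)'\sin\omega_nx\,dx$. Given nonnegative definite $2\times2$ matrices $Q^{n,n}$, we minimize
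\[
\int_0^\infty \Big(\sum_{n\ge1}(z^n)'Q^{n,n}z^n+u^2\Big)dt
\]
over $u\in L^2(0,\infty)$. This is the criterion of \cite{Kr21} with the control weight absorbed in $\beta$.

The variable $p_n=z^n_1/(\beta\omega_n)$ satisfies $\ddot p_n+\omega_n^2p_n=u$. With $\xi_n=(\omega_np_n,\dot p_n)'$ this reads
\[
\dot\xi_n=A_n\xi_n+bu,\qquad A_n=\begin{bmatrix}0&\omega_n\\-\omega_n&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix}.
\]
The state cost becomes $\sum\xi_n'Q_n\xi_n$, where $Q_n=\beta^2\diag(1,\omega_n)Q^{n,n}\diag(1,\omega_n)$. We define
\begin{equation}\label{delta}
\delta_n=\sqrt{\operatorname{tr}Q_n},\qquad\delta=\sup_n\delta_n,\qquad V(\xi)=\sum_n\delta_n|\xi_n|^2,
\end{equation}
and assume $0<\delta<\infty$. The optimal cost from the initial state $\xi$ is $J(\xi)$. We call the weights \emph{kinetic} if $Q_n=\diag(0,\delta_n^2)$ for all $n$.

The blocks of the Riccati equation, for the feedback $u=-\sum K_n\xi_n$ with $K_n=\sum_mb'P_{mn}$, are
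\[
A_n'P_{nn}+P_{nn}A_n+Q_n=K_n'K_n,\qquad A_m'P_{mn}+P_{mn}A_n=K_m'K_n\quad(m\ne n).
\]
The trace of the first equation gives $|K_n|=\delta_n$. The second then shows that $P$ cannot be block diagonal if two weights are nonzero.

The decoupled solution sets $P_{mn}=0$ for $m\neq n$ and keeps only the first equation. Its cost $\Jd(\xi)$ is the sum of the optimal costs of the two dimensional problems $(A_n,b,Q_n)$. The optimal feedback of the $n^{th}$ problem is $-c_np_n-d_n\dot p_n$, where $c_n,d_n\ge0$ solve
\[
c_n^2/\omega_n^2+2c_n=(Q_n)_{11},\qquad d_n^2=2c_n+(Q_n)_{22}.
\]
Hence
\begin{equation}\label{cd}
2c_n\le d_n^2,\qquad d_n^2+c_n^2/\omega_n^2=\delta_n^2 .
\end{equation}
The decoupled eigenvalues are the roots of $s^2+d_ns+\omega_n^2+c_n$. For kinetic weights $P_{nn}=\delta_nI$, so $\Jd=V$.

\paragraph{The decoupled cost.}
Put $\nu=1$ for kinetic weights and $\nu=\sqrt2$ otherwise, and define $\sigma$ and $\kappa$ by
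\begin{equation}\label{sigma}
\sinh\sigma=\nu\delta/2,\qquad\kappa=\cosh\sigma .
\end{equation}
For a sequence $\eta$ of vectors in $\mathbb R^2$, let $|\eta|$ be its $\ell^2$ norm and let $(D\eta)_n=\delta_n\eta_n$. The free motion has period $2$, and
\[
(S\eta)(s)=\sum_nb'e^{A_ns}\eta_n=\sum_n(\eta_{n,2}\cos\omega_ns-\eta_{n,1}\sin\omega_ns)
\]
is an isometry of $\ell^2$ onto the functions of mean zero in $L^2(0,2)$.

Write $Q_n=\frac12\delta_n^2(I+Z_n)$, with $Z_n$ symmetric, traceless and of norm at most $1$. For kinetic weights we take every $Z_n=\diag(-1,1)$. Since $Z_n$ anticommutes with $A_n$, we have $e^{-A_nt}Q_ne^{A_nt}=\frac12\delta_n^2(I+Z_ne^{2A_nt})$. Integration gives
\begin{align}
\int_0^2e^{-A_nt}Q_ne^{A_nt}\,dt&=\delta_n^2I,\label{av}\\
\int_0^2\sgn(t-s)\,b'e^{A_n(s-t)}Q_ne^{A_nt}\,dt&=\delta_n^2\Big((1-s)b'e^{A_ns}-\frac{\sin\omega_ns}{\omega_n}b'Z_n\Big).\label{sg}
\end{align}
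This leads us to the operator
\[
(M\eta)(s)=(1-s)(S\eta)(s)-E(s),\qquad E(s)=\sum_n\frac{\sin\omega_ns}{\omega_n}\,b'Z_n\eta_n .
\]

We claim that $\|M\|\le\nu$. In general $\|M\|\le1+1/\pi<\sqrt2$. For kinetic weights $dE/ds$ is the cosine part of $S\eta$. The sine part contributes nothing to $\int(1-s)(S\eta)E$, by symmetry about $s=1$. So $2\int(1-s)(S\eta)E=\int(1-s)\,d(E^2)=\int E^2$, and therefore $\|M\eta\|=\|(1-s)S\eta\|\le|\eta|$.

Let
\[
T(\eta,g)=\int_0^2(M\eta)(Sg)\,ds=\int_0^2(1-s)(S\eta)(Sg)\,ds+\sum_n\frac{g_{n,1}\,b'Z_n\eta_n}{\omega_n}
\]
and $T[g]=T(g,g)$. If $\eta_n$ and $g_n$ are parallel for each $n$, then $T(\eta,g)=T(g,\eta)$, and so
\begin{equation}\label{tel}
T\big(\eta-g,\tfrac12(\eta+g)\big)=\tfrac12T[\eta]-\tfrac12T[g].
\end{equation}

Now we compute the cost of one period. Let $0<V(\xi)<\infty$, so that $D\xi\in\ell^2$. Apply $u=Sv$ on $[0,2]$. Then $\xi(2)-\xi(0)=v$. With $\bar\xi=\frac12(\xi(0)+\xi(2))$ we have
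\begin{equation}\label{mid}
\xi_n(t)=e^{A_nt}\bar\xi_n+f_n(t),\qquad f_n(t)=\frac12\int_0^2\sgn(t-s)e^{A_n(t-s)}b\,u(s)\,ds .
\end{equation}
Bessel's inequality gives $\sum_n|f_n(t)|^2\le|v|^2/4$, so $\sum_n\int_0^2|f_n|^2\le|v|^2/2$.

At most half of this sum comes from the second components. Indeed $\dot f_n=A_nf_n+bu$ and $f_n(2)=-f_n(0)$, so integrating the derivative of $f_{n,1}f_{n,2}$ gives $\int_0^2(f_{n,1}^2-f_{n,2}^2)=\omega_n^{-1}\int_0^2f_{n,1}u$. We sum this using $\sum\omega_n^{-1}\sin\omega_nx=(1-x)/2$ on $(0,2)$ and $\int_0^2u=0$, and obtain
\[
\sum_n\int_0^2(f_{n,1}^2-f_{n,2}^2)=\frac14\iint(1-|t-s|)u(t)u(s)\,ds\,dt=\frac12\int_0^2\Big(\int_0^tu\Big)^2dt\ge0 .
\]
So for both values of $\nu$ we have $\sum\int_0^2f_n'Q_nf_n\le|v|^2\sinh^2\sigma$. By (\ref{av}), (\ref{sg}) and (\ref{mid}), the cost of the period is at most
\begin{equation}\label{per}
\kappa^2|v|^2+|D\bar\xi|^2+T(D^2\bar\xi,v).
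\end{equation}

We choose $v$ in each period so that the states $\xi^j=\xi(2j)$ are
\[
\xi^j_n=\rho_n^j\xi_n,\qquad\rho_n=\frac{2\kappa-\delta_n}{2\kappa+\delta_n}.
\]
Then $v=-D\bar\xi/\kappa$ in each period. By (\ref{tel}), the bound (\ref{per}) equals
\[
-2\kappa\,v\cdot D\bar\xi+T(Dv,D\bar\xi)=\kappa V(\xi^j)-\kappa V(\xi^{j+1})+\tfrac12T[D\xi^{j+1}]-\tfrac12T[D\xi^j].
\]
Dominated convergence gives $V(\xi^j)\to0$. Summing over $j$, we get
\begin{equation}\label{up}
J(\xi)\le\kappa V(\xi)-\tfrac12T[D\xi].
\end{equation}

For a lower bound we make the same construction with a costate. Let $g$ have finitely many nonzero entries, all at weighted frequencies, and restrict $n$ to these. Put
\[
g^j_n=\rho_n^jg_n,\qquad\bar g^j=\tfrac12(g^j+g^{j+1}),\qquad\eta^j=g^j-g^{j+1}=D\bar g^j/\kappa .
\]
Let $y_n(t)=\delta_n^{-2}e^{A_nt}\eta^j_n$ on $[2j,2j+2)$, and solve $\dot\lambda_n=A_n\lambda_n-Q_ny_n$ with $\lambda_n(0)=g_n$. By (\ref{av}), $\lambda(2j)=g^j$, so $\lambda$ decays exponentially. Writing $\lambda_n$ as in (\ref{mid}) and using (\ref{sg}), we find
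\[
\sum_nb'\lambda_n(2j+s)=(S\bar g^j)(s)+\tfrac12(M\eta^j)(s),\qquad0<s<2 .
\]

Take any $u\in L^2$. Then $\xi_n(t)=O(1+\sqrt t)$, and integrating the derivative of $\sum\lambda_n'\xi_n$ gives
\[
g\cdot\xi(0)=\int_0^\infty\Big(\sum_ny_n'Q_n\xi_n-u\sum_nb'\lambda_n\Big)dt .
\]
By Cauchy--Schwarz, $(g\cdot\xi(0))^2$ is at most the cost of $u$ multiplied by
\begin{align*}
\sum_j\Big(|D^{-1}\eta^j|^2+\|S\bar g^j+\tfrac12M\eta^j\|^2\Big)
&\le\sum_j\Big(\kappa^2|D^{-1}\eta^j|^2+|\bar g^j|^2+T(\eta^j,\bar g^j)\Big)\\
&=\kappa\,g\cdot D^{-1}g+\tfrac12T[g].
\end{align*}
The last sum telescopes as before.

We let $g$ run through the truncations of $D\xi$ and combine the result with (\ref{up}). This gives
\begin{equation}\label{both}
\frac1{\cosh\sigma+\tau}\le\frac{J(\xi)}{V(\xi)}\le\cosh\sigma-\tau,\qquad\tau=\frac{T[D\xi]}{2V(\xi)} .
\end{equation}
Here $|\tau|\le\sinh\sigma$, because $\|M\|\le\nu$ and $|D\xi|^2\le\delta V$. So $J/V$ lies between $e^{-\sigma}$ and $e^{\sigma}$. Applying this to one frequency at a time shows the same for $\Jd/V$.

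Each half of (\ref{both}) shows that the other is sharp. Take kinetic weights with all $\delta_n=\delta$. Let $S\xi$ have norm one, mean zero and support in $[0,\epsilon]$. As $\epsilon\to0$, $\xi$ tends weakly to zero, so $T[\xi]\to1$ and $\tau\to\sinh\sigma$. Thus $J/V\to e^{-\sigma}$. Support in $[2-\epsilon,2]$ gives $J/V\to e^\sigma$. We have proved the following.

\begin{theorem}\label{T1}
Let $\delta<\infty$ and $V(\xi)<\infty$, and define $\sigma$ by (\ref{sigma}). Then $e^{-\sigma}V\le J\le e^\sigma V$ and $e^{-2\sigma}\Jd\le J\le e^{2\sigma}\Jd$. For kinetic weights
\[
\Big(\sqrt{1+\delta^2/4}-\delta/2\Big)\Jd\ \le\ J\ \le\ \Big(\sqrt{1+\delta^2/4}+\delta/2\Big)\Jd ,
\]
and for every $\delta$ both of these constants are best possible.
\end{theorem}

The extreme states are a short pulse about to reach the actuator and a short pulse that has just left it.

\paragraph{Stability of the decoupled feedback.}
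From now on the set $\mathcal N$ of weighted frequencies is finite. The other frequencies enter neither the criterion nor the feedbacks, so we drop them, and stability refers to those in $\mathcal N$. The feedback of \cite{Kr21} is
\begin{equation}\label{sum}
u=-\sum_n(c_np_n+d_n\dot p_n).
\end{equation}
Its return difference and closed loop characteristic polynomial are
\[
F_+(s)=1+\sum_n\frac{c_n+d_ns}{s^2+\omega_n^2},\qquad\chi(s)=F_+(s)\prod_n(s^2+\omega_n^2).
\]
We write $F_+(i\omega)=1+\mathcal C(\omega^2)+i\omega\mathcal D(\omega^2)$, where
\[
\mathcal C(\mu)=\sum_n\frac{c_n}{\omega_n^2-\mu},\qquad\mathcal D(\mu)=\sum_n\frac{d_n}{\omega_n^2-\mu}.
\]

Multiply the feedback by $t\in(0,1]$. For small $t$ the eigenvalues have real parts $-td_n/2+O(t^2)<0$. They never equal $\pm i\omega_n$ with $n\in\mathcal N$, since $d_n>0$. They never vanish, since $\mathcal C(0)\ge0$. So (\ref{sum}) stabilizes if $\mathcal C>-1$ at every zero of $\mathcal D$.

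Let $\mu$ be such a zero. It lies in $(\omega_j^2,\omega_{j+1}^2]$ for some $j\ge1$. With $d=\max d_n$, (\ref{cd}) gives
\[
-\mathcal C(\mu)\le\frac d2\sum_{n\le j}\frac{d_n}{\mu-\omega_n^2}=\frac d2\sum_{n>j}\frac{d_n}{\omega_n^2-\mu}\le\frac{d^2}2\min(\Sigma_-,\Sigma_+).
\]
Here $\Sigma_-=\sum_{n=1}^j(\mu-\omega_n^2)^{-1}$ and $\Sigma_+=\sum_{n=j+1}^\infty(\omega_n^2-\mu)^{-1}$ include the unweighted frequencies. On this interval $\Sigma_-$ decreases and $\Sigma_+$ increases. So their minimum is at most their maximum at any one test point. Also
\[
\Sigma_+-\Sigma_-=\frac{1-\omega\cot\omega}{2\omega^2}\qquad\text{at }\mu=\omega^2 .
\]

For $j=1$ we test at the first positive root $\omega_*=4.4934\ldots$ of $\tan\omega=\omega$. There both sums equal $1/(\omega_*^2-\pi^2)=0.0968\ldots$. For $j\ge2$ we test at $\omega=(j+\frac12)\pi$, where
\[
\Sigma_-<\Sigma_+=\frac1{\pi^2(2j+1)}\sum_{l=0}^{2j}\frac1{l+1/2}<0.073 ,
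\]
since this average decreases with $j$. Hence (\ref{sum}) stabilizes if $d^2<2(\omega_*^2-\pi^2)$.

For the converse, suppose $\mathcal N$ has at least two elements. The least zero $\mu_1$ of $\mathcal D$ is simple and lies between its first two poles. We claim that
\begin{equation}\label{unst}
\mathcal C(\mu_1)<-1\quad\Longrightarrow\quad\chi\text{ has a root with positive real part.}
\end{equation}
Indeed $\chi(i\omega)$ is then positive at the first positive zero of its imaginary part, and this persists under small real changes of the coefficients. For a monic Hurwitz polynomial that value is negative, because the argument increases strictly from $0$. So $\chi(s+\epsilon)$ is not Hurwitz for small $\epsilon>0$, which proves (\ref{unst}).

Now take $Q_1=\diag(d^2+d^4/(4\pi^2),0)$ and $Q_n=\diag(0,d^2)$ for $2\le n\le N$. Then every $d_n=d$, $c_1=d^2/2$, and the other $c_n$ vanish. As $N\to\infty$ we have $\mu_1\to\omega_*^2$ and $\mathcal C(\mu_1)\to-d^2/(2(\omega_*^2-\pi^2))$. This gives the exact threshold.

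\begin{theorem}\label{T2}
Let $d_*=\sqrt{2(\omega_*^2-\pi^2)}=4.543\ldots$. If finitely many frequencies are weighted and $\max d_n<d_*$, in particular if $\delta<d_*$, then the decoupled feedback stabilizes them. For every $d>d_*$ there is a finite set of weights with $\max d_n=d$ for which it produces an exponentially growing solution.
\end{theorem}

\paragraph{The cost of the decoupled feedback.}
Let $\delta\le1$, and let $J_+(\xi)$ be the cost incurred by (\ref{sum}). The constants in $O(\cdot)$ below are absolute. We let the indices run over $\pm\mathcal N$ and put
\[
a_n=\tfrac12\delta_{|n|},\qquad(Hy)_n=\sum_{m\ne n}\frac{y_m}{\omega_n-\omega_m}.
\]
Hilbert's inequality \cite{MV74} says that $H$ has norm at most $1$ on $\ell^2$. The quantities that matter are
\begin{equation}\label{h}
h_n=(Ha)_n=\frac1{2\pi}\sum_{m\ne n}\frac{\delta_{|m|}}{n-m},\qquad h=\max_{n\in\mathcal N}|h_n| .
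\end{equation}

The coordinates $\zeta_n=\dot p_{|n|}+i\omega_np_{|n|}$ satisfy $\dot\zeta_n=i\omega_n\zeta_n+u$, and $V=\sum a_n|\zeta_n|^2$. The state cost is $\zeta^*\mathcal Q\zeta$, where $\mathcal Q_{nn}=a_n^2$, $|\mathcal Q_{-n,n}|\le a_n^2$, and the other entries vanish. The feedback is $u=-\sum k_n\zeta_n$, and by (\ref{cd})
\[
k_n=\tfrac12\big(d_{|n|}-ic_{|n|}/\omega_n\big)=a_ne^{i\theta_n},\qquad|\theta_n|\le\delta/(2|\omega_n|).
\]

Write $J_+=\zeta^*X\zeta$ and $\Lambda_n=\sum_mX_{mn}$. The closed loop Lyapunov equation is
\[
i(\omega_n-\omega_m)X_{mn}+\mathcal Q_{mn}=\bar k_m\Lambda_n+\bar\Lambda_mk_n-\bar k_mk_n .
\]
Its diagonal says that $\Lambda_n=k_n(1+i\phi_n)$ with $\phi_n$ real. So
\begin{equation}\label{lyap}
i(\omega_n-\omega_m)X_{mn}+\mathcal Q_{mn}=\bar k_mk_n(1+i\phi_n-i\phi_m).
\end{equation}
We put $\|\phi\|=\max|\phi_n|$ and
\[
\Delta=\delta(1+\|\phi\|),\qquad\alpha_n=e^{i\theta_n}\big(1+i(H\bar k)_n\big),\qquad\psi_n=e^{i\theta_n}\big(H(\bar k\phi)\big)_n .
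\]
Substituting (\ref{lyap}) in $X_{nn}=\Lambda_n-\sum_{m\ne n}X_{mn}$ gives
\begin{equation}\label{I}
X_{nn}/a_n=(1+i\phi_n)\alpha_n+\psi_n+O(\delta).
\end{equation}

Since $H$ is not bounded on $\ell^\infty$ uniformly in $\mathcal N$, we need a second relation to control $\psi_n$. Divide (\ref{lyap}) by $(\omega-\omega_m)(\omega-\omega_n)$ and sum over $m$ and $n$. For real $\omega$ the result is
\[
1+\sum_{m,n}\frac{\mathcal Q_{mn}}{(\omega-\omega_m)(\omega-\omega_n)}=|F_+|^2+2\re(\bar F_+\Psi),
\]
where
\[
F_+=F_+(i\omega)=1+\sum_m\frac{k_m}{i(\omega-\omega_m)},\qquad\Psi=\sum_m\frac{k_m\phi_m}{\omega-\omega_m}.
\]
At $\omega=\omega_n+t$ these have the Laurent expansions
\begin{align*}
e^{-i\theta_n}F_+&=a_n/(it)+\bar\alpha_n+O(\delta)\,t+\cdots,\\
e^{-i\theta_n}\Psi&=a_n\phi_n/t+\bar\psi_n+O(\Delta)\,t+\cdots .
\end{align*}
The constant term on the left of the identity is $1+O(\delta^2)$. Equating constant terms gives
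\begin{equation}\label{II}
|\alpha_n|^2+2\re(\alpha_n\bar\psi_n)=1+O(\Delta).
\end{equation}

Let $\epsilon_n=\delta(1+\log|n|)/|n|$. Pairing $m$ with $-m$ in (\ref{h}) shows that $h_n=O(\delta(1+\log|n|))$, so
\begin{equation}\label{eps}
\epsilon_n(1+|h_n|)^3=O(\delta).
\end{equation}
Moreover $k_m-a_m=O(\delta^2/|m|)$ and $\delta\sum_{m\ne0,n}|m|^{-1}|n-m|^{-1}=O(\epsilon_n)$. Therefore
\[
\alpha_n=1+ih_n+O(\epsilon_n),\qquad\psi_n=\psi_n^0+O\big(\epsilon_n(|\psi^0_n|+\|\phi\|)\big),
\]
where $\psi^0_n=(H(a\phi))_n$ is real. Now (\ref{II}) becomes
\[
h_n^2+2\psi^0_n=O\big(\Delta+\epsilon_n(1+|h_n|)|\psi^0_n|\big).
\]
If $\delta$ is below an absolute constant, this and (\ref{eps}) give $|\psi_n^0|\le h_n^2+O(\Delta)$. Using (\ref{eps}) again, we get $\psi_n=-h_n^2/2+O(\Delta)$. Then (\ref{I}) reads
\[
X_{nn}/a_n=(1+i\phi_n)(1+ih_n)-h_n^2/2+O(\Delta).
\]

The imaginary part gives $\phi_n=-h_n+O(\Delta)$, so $\|\phi\|\le2h+1$ for small $\delta$. The real part then gives
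\[
X_{nn}/a_n=1+h_n^2/2+O\big(\delta(1+h^2)\big).
\]
By (\ref{lyap}) and Hilbert's inequality, applied to the sequences $k_n\zeta_n$ and $\phi_nk_n\zeta_n$, the off-diagonal part of $\zeta^*X\zeta$ is $O(\Delta V)$. Finally $J=(1+O(\delta))V$ by Theorem \ref{T1}. We have shown the following.

\begin{theorem}\label{T3}
There is an absolute $\delta_0>0$ such that, for any finite set of weights with $\delta\le\delta_0$,
\[
J_+(\xi)=\sum_{n\in\mathcal N}\Big(1+\frac{h_n^2}2\Big)\delta_n|\xi_n|^2+O\big(\delta(1+h^2)V(\xi)\big)
\]
and
\[
\sup_{\xi\ne0}\frac{J_+(\xi)}{J(\xi)}=\Big(1+\frac{h^2}2\Big)\big(1+O(\delta)\big).
\]
The implied constants are absolute.
\end{theorem}

\paragraph{The decoupled eigenvalues.}
The $n^{th}$ two dimensional problem has return difference $F_n(s)=1+(c_n+d_ns)/(s^2+\omega_n^2)$. Thus $F_+=1+\sum(F_n-1)$. We replace it by $F_\times=\prod_{n\in\mathcal N}F_n$. By partial fractions this is the return difference of the real feedback
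\begin{equation}\label{prod}
u=-\sum_n(\tilde c_np_n+\tilde d_n\dot p_n),\qquad\tilde c_n+i\omega_n\tilde d_n=(c_n+i\omega_nd_n)\prod_{m\ne n}F_m(i\omega_n).
\end{equation}
Its closed loop eigenvalues are exactly the decoupled ones. We write it as $u=-K_\times\xi$ and call its cost $J_\times$.

Let $u=-K_*\xi$ be the optimal feedback, with return difference $F_*$. It is stabilizing, since the finite system is controllable and observable. Kalman's identity \cite{Ka64} says that at $s=i\omega$
\[
|F_n|^2=1+\Phi_n,\qquad|F_*|^2=1+\sum_n\Phi_n,
\]
where
\[
\Phi_n=\big|Q_n^{1/2}(i\omega-A_n)^{-1}b\big|^2\le\frac{\delta^2}2\Big(\frac1{(\omega-\omega_n)^2}+\frac1{(\omega+\omega_n)^2}\Big).
\]
Write $|\omega|=j\pi+t$ with $j$ an integer and $|t|\le\pi/2$. The function $\sum_{l\ne0}(t-l\pi)^{-2}$ is even and convex there, so it is at most its value $1-4/\pi^2<3/5$ at $\pi/2$. Thus $\sum_{n\ne j}\Phi_n\le2\gamma$, where $\gamma=3\delta^2/20$. So $G=F_\times/F_*$ satisfies
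\begin{equation}\label{G}
1\le|G(i\omega)|^2\le\prod_{n\ne j}(1+\Phi_n)\le e^{2\gamma}.
\end{equation}

Fix a state $\xi$. Reversing time changes only the signs of the velocities and of the off-diagonal entries of $Q_n$, so it preserves $\sigma$ and $V$. The optimal trajectory of the reversed problem, read backward, runs from $0$ at $t=-\infty$ to $\xi$ at $t=0$. By Theorem \ref{T1} its cost $J_-$ satisfies
\[
J_-\le e^\sigma V\le e^{2\sigma}J .
\]

We continue this trajectory for $t>0$ with the feedback (\ref{prod}). It then decays exponentially in both directions. Along it put $v_*=u+K_*\xi(t)$ and $v_\times=u+K_\times\xi(t)$. Completing the square gives
\[
\int_0^\infty v_*^2\,dt=J_\times-J,\qquad\int_{-\infty}^\infty v_*^2\,dt=J_\times+J_- .
\]

The Fourier transforms satisfy $\hat v_*=F_*\hat u$ and $\hat v_\times=F_\times\hat u$, and $v_\times$ vanishes for $t>0$. Now $G$ is a ratio of Hurwitz polynomials of equal degree, so $\bar G$ is an anticausal filter. Hence $|G|^2\hat v_*=\bar G\hat v_\times$ is also the transform of a function that vanishes for $t>0$. We may subtract any multiple of that function from $v_*$ without changing $v_*$ on $t>0$. By (\ref{G}),
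\[
\Big|1-\frac{2|G|^2}{1+e^{2\gamma}}\Big|\le\tanh\gamma ,
\]
so Plancherel's theorem gives $J_\times-J\le(J_\times+J_-)\tanh^2\gamma$. This is the same as $J_\times-J\le(J+J_-)\sinh^2\gamma$, and we obtain our last result.

\begin{theorem}\label{T4}
For any finite set of weights, of any size $\delta$, the feedback (\ref{prod}) assigns the decoupled eigenvalues, and from every initial state
\[
J\le J_\times\le\Big(1+(1+e^{2\sigma})\sinh^2\frac{3\delta^2}{20}\Big)J .
\]
\end{theorem}

The loss is below $11\%$ if $\delta\le1$ and below $0.5\%$ if $\delta\le1/2$, however many frequencies are weighted.

\paragraph{An example.}
We take the example of \cite{Kr21}, cut off at $N\ge2$ frequencies:
\[
\beta=1,\qquad Q^{n,n}=qn^{-r}I\quad(n\le N),\qquad r\ge2 .
\]
Then $\delta_n^2=q(1+n^2\pi^2)n^{-r}$ and $\delta^2=q(1+\pi^2)$. So Theorems \ref{T1} and \ref{T4} hold uniformly in $N$ and $r$.

First let $q$ be small. If $r>2$, then $\delta_n\le\delta n^{1-r/2}$, and H\"older's inequality gives $h\le C_r\delta$. The decoupled feedback is then within a factor $1+O_r(\sqrt q)$ of optimal, uniformly in $N$. If $r=2$, then $\delta_n=\pi\sqrt q\,(1+O(n^{-2}))$ and $h=\frac12\sqrt q\,(\log N+O(1))$. Therefore
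\[
\sup_{\xi\ne0}\frac{J_+}J=\Big(1+\frac q8\log^2N\Big)\big(1+O(\sqrt q)\big).
\]
So the decoupled cost can be accurate to one percent from every state while the feedback derived from it loses an arbitrarily large factor.

Now fix $N$ and $r$ and let $q\to\infty$. With $s_n=\pi\sqrt q\,n^{1-r/2}$ we have $c_n=\sqrt{\omega_n^4+s_n^2}-\omega_n^2$ and $d_n=\sqrt{s_n^2+2c_n}$, so $d_n-c_n\to\omega_n^2+1$. Also $\mu_1$ tends to the zero $\mu\in(\pi^2,4\pi^2)$ of $\sum_{n\le N} n^{1-r/2}/(\omega_n^2-\mu)$. Comparing terms shows that $\sum_{n\le N}1/(\omega_n^2-\mu)\ge0$. Hence
\[
\mathcal C(\mu_1)=\mathcal C(\mu_1)-\mathcal D(\mu_1)\ \longrightarrow\ -N-(1+\mu)\sum_{n\le N}\frac1{\omega_n^2-\mu}\le-2 .
\]
By (\ref{unst}), the decoupled feedback destabilizes this example for all large $q$.

\section{Neumann Boundary Control of the Undamped Wave Equation via Decoupled LQR}

We now take
\[
w_{tt}=w_{xx},\qquad w_x(0,t)=0,\qquad w_x(1,t)=\beta u(t),
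\]
and define $z^n$ with $\cos\omega_nx$ in place of $\sin\omega_nx$. The criterion is the same sum over $n\ge1$, so the constant mode is not weighted. The variable $p_n=(-1)^nz^n_1/\beta$ again satisfies $\ddot p_n+\omega_n^2p_n=u$, and
\[
Q_n=\beta^2\diag(\omega_n^{-1},1)\,Q^{n,n}\diag(\omega_n^{-1},1).
\]
The proofs above used only the equations for $p_n$ and the matrices $Q_n$. So Theorems \ref{T1}--\ref{T4} hold without change. The example $\beta=1$, $Q^{n,n}=qn^{-r}I$ for $1\le n\le N$, with $r\ge0$, is the Dirichlet example with parameters $q/\pi^2$ and $r+2$.

Here Theorem \ref{T1} has a physical meaning. Let $\beta=1$ and $Q^{n,n}=\diag(0,q)$ for all $n\ge1$. The state cost is $q$ times the kinetic energy relative to the center of mass, and $\delta=\sqrt q$. By Parseval's identity, $\Jd$ is the optimal cost for the string with free ends and a distributed force, $w_{tt}=w_{xx}+f$, when the control cost is $\frac12\int_0^1f^2dx$. So replacing a force at every point by one force at the boundary multiplies the optimal cost by a factor between
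\[
\frac{\sqrt{q+4}-\sqrt q}2\qquad\text{and}\qquad\frac{\sqrt{q+4}+\sqrt q}2 .
\]
Short pulses approach both values.

\section{Conclusion}

For the undamped string with bounded normalized weights, decoupling gives the optimal cost up to a factor independent of the number of frequencies. For any finite set of weights it also gives nearly optimal targets for the closed loop eigenvalues when $\delta$ is small. The step that can fail is adding the modal feedbacks, and the product formula (\ref{prod}) repairs it using the same two dimensional data. We have not treated a damped string, a weight on the constant Neumann mode, or unbounded $\delta_n$. In Theorem \ref{T1} we have shown the constants to be sharp only for kinetic weights.

\end{document}
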